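# Volume growth and the convergence of inexact steepest descent for convex interval valued problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nguyen, Chang, Hu and Chen proposed a steepest descent method with inexact directions for interval valued problems on Hadamard manifolds and left its full convergence open. We show that, without bounded level sets, the answer depends on the volume $V(R)$ of large balls. We consider objectives with convex $C^1$ endpoints, and runs for which some point is at least as good as every iterate. In dimension $n$, suppose that the Ricci curvature is at least $-\kappa/r^2$ at large distance $r$ and that $\liminf V(R)/(R^n\log R)=0$. Then every such run converges to a weakly efficient point, whatever the tolerance. This growth rate is sharp in every dimension $n\ge2$. Without a curvature bound, growth at most $R^n(\log R)^{b_n}$ suffices for some $b_n>0$, and such exponents must tend to zero as $n\to\infty$. On rotationally symmetric Hadamard manifolds of dimension two or three, all these runs converge if and only if every bounded harmonic function is constant.

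## 1. Introduction

Interval valued optimization deals with costs that are known only to lie between two bounds. Nguyen et al. [1,2] carried this model over to Hadamard manifolds. In [2] they studied the accumulation points of a steepest descent method when the initial level set is bounded. They also stated a variant in which the direction is computed only up to a tolerance $\delta\in(0,1]$, and they listed full convergence first among their open questions. For an objective of constant width, this variant is gradient descent with relative error $\sqrt{1-\delta}$. So the question is of interest for real valued problems as well.

The method belongs to the family introduced by Fliege and Svaiter [3]. For convex objectives, full convergence is usually deduced from quasi-Fejér monotonicity, assuming that some point is at least as good as every iterate. This was done in $\mathbb R^n$ in [4], for nonnegative curvature in [5], and for curvature bounded below in [6]. Wang, Wang and Li [7] need no curvature bound but assume an accumulation point. These convergence results require the direction to be the negative of a convex combination of the gradients, which for one objective allows no error at all. Under a true relative error, the distance to a solution can grow at first order and the Fejér argument is lost. Arguments of Łojasiewicz type [8] allow such errors. However, they do not exclude escape to infinity, and they need an inequality that smooth convex functions may violate [9].

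In this paper we ask on which Hadamard manifolds the inexact method converges. We say that $M$ has the *convergence property* if, for convex $C^1$ endpoints and any tolerance, a run converges whenever some point is at least as good as all its iterates. Let $n=\dim M\ge2$, let $r$ be the distance from a base point, and let $V(R)$ be the volume of the ball $\{r\le R\}$. We prove the following.

- If $\mathrm{Ric}\ge-\kappa/r^2$ outside a compact set and $\liminf V(R)/(R^n\log R)=0$, then $M$ has the convergence property (Theorem 3.1).
- For every $n$ and $\delta<1$, there is a manifold with this curvature bound and $V(R)=O(R^n\log R)$ on which a run escapes to infinity, although a minimizer exists (Theorem 4.1).
- With no curvature bound, $V(R)\le R^n(\log R)^{b_n}$ suffices for some $b_n>0$ (Theorem 3.1). For $n\ge5$, no exponent above $1/\lfloor (n-1)/2\rfloor$ suffices (Theorem 4.2). So the curvature bound in the first result cannot be omitted.
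- A rotationally symmetric $M$ of dimension two or three has the convergence property exactly when it carries no nonconstant bounded harmonic function (Theorem 5.1).

The thresholds in the last result are thus those found in potential theory by Milnor [10] and March [11]. We know of no earlier result relating the convergence of a descent method to either condition.

The main idea is that a run must exclude a cone of directions forever each time it doubles its distance from the base point. These cones are disjoint, and each takes up part of the volume of a large ball. To produce them we need a local length estimate. It is related to the theory of self-contracted curves, which covers exact gradient trajectories [12–15]. From that theory we borrow the grouping of steps by a finite net of directions, as in [13], and induction on the dimension, as in [14]. Volume ratios enter the length bounds of Ohta [15]. The use of distance functions as coordinates is also standard; see [16].

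The paper is organized as follows. Section 2 describes the algorithm and recalls some geometry. Section 3 proves convergence, and Section 4 constructs escaping runs. Section 5 treats rotationally symmetric manifolds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Hadamard manifolds

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$ with base point $o$, and convex means geodesically convex. We write $r(x)=d(o,x)$ and $\log_x=\exp_x^{-1}$. Balls $B(x,\rho)$ are closed, $V(R)=\operatorname{vol}B(o,R)$, and $\omega_n$ is the volume of the Euclidean unit ball. We use the following standard facts [17,18].

**(G1)** Each map $\log_x$ is $1$-Lipschitz. For $\lambda\ge1$, the dilation $x\mapsto\exp_o(\lambda\log_ox)$ multiplies distances by at least $\lambda$, and hence volumes by at least $\lambda^n$. In particular $\operatorname{vol}B(x,\rho)\ge\omega_n\rho^n$, and $V(R)/R^n$ is nondecreasing.

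**(G2)** The distance to a closed convex set is convex. Its square has the locally Lipschitz gradient $-2\log_xP(x)$, where $P$ is the metric projection.

**(G3)** A closed, connected, locally convex set is convex. A set is locally convex at any point near which its boundary is smooth with positive semidefinite second fundamental form [19].

### 2.2. Interval valued functions and the inexact method

Let $f=[\underline f,\overline f]$, where $\underline f\le\overline f$ are convex $C^1$ functions on $M$. We write $f(x)\preceq_{LU}f(y)$ if $\underline f(x)\le\underline f(y)$ and $\overline f(x)\le\overline f(y)$. A point is *weakly efficient* if no point makes both endpoints strictly smaller. The upper endpoint of the gH-directional derivative is
$$\overline{f'}(x,v)=\max\{\langle\nabla\underline f(x),v\rangle,\langle\nabla\overline f(x),v\rangle\}.$$

Let $v(x)$ minimize $\overline{f'}(x,v)+\frac12\|v\|^2$, and let $h(x)$ be the minimum value. Put $f_\lambda=\lambda\underline f+(1-\lambda)\overline f$. By the minimax theorem, $v(x)=-\nabla f_\lambda(x)$ for a $\lambda\in[0,1]$ minimizing $\|\nabla f_\lambda(x)\|$, and $h(x)=-\frac12\|v(x)\|^2$.

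The following is [2, Algorithm 3.3], run without a positive stopping threshold.

**Algorithm 2.1:** Require $x_0\in M$, $\beta\in(0,1)$ and $\delta\in(0,1]$. For $k=0,1,\dots$:

1. If $v(x_k)=0$, stop. Otherwise take any $v_k$ with $\overline{f'}(x_k,v_k)+\frac12\|v_k\|^2\le\delta h(x_k)$.
2. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(\exp_{x_k}(tv_k))\preceq_{LU}f(x_k)+\beta t\,\overline{f'}(x_k,v_k)$.
3. Set $x_{k+1}=\exp_{x_k}(t_kv_k)$.

If $v(x)=0$, then $x$ minimizes some $f_\lambda$ and is weakly efficient. One cannot conclude more, since for $f=[0,r^2]$ the algorithm stops at every point. From now on, a *run* is an infinite sequence generated by the algorithm.

**Definition 2.1:** A run is *minorized* by $z\in M$ if $f(z)\preceq_{LU}f(x_k)$ for all $k$. The manifold $M$ has the *convergence property* if, for all $f,\beta,\delta$, every minorized run has finite length and converges to a weakly efficient point.

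A convergent run is minorized by its limit, so this hypothesis is necessary. It holds for all runs if the endpoints have a common minimizer. We put
$$s_k=d(x_k,x_{k+1}),\qquad C_k=\{x: f(x)\preceq_{LU}f(x_k)\},\qquad \sigma=\beta\sqrt\delta .$$
The sets $C_k$ are closed, convex and decreasing.

**Lemma 2.1:** For every run, the following hold.

(i) $\operatorname{dist}(x_k,C_{k+1})\ge\sigma s_k>0$.

(ii) If the run is minorized, then $s_k\to0$.

(iii) If the run converges, then its limit is weakly efficient.

**Proof:** Step 1 gives $v_k\ne0$ and
$$-\overline{f'}(x_k,v_k)\ge\tfrac12\|v_k\|^2+\tfrac\delta2\|v(x_k)\|^2\ge\sqrt\delta\,\|v_k\|\,\|v(x_k)\|.\tag{1}$$
Write $v(x_k)=-\nabla f_\lambda(x_k)$. For $y\in C_{k+1}$, Step 2 and convexity give
$$\sigma\|v(x_k)\|s_k\le f_\lambda(x_k)-f_\lambda(y)\le\|v(x_k)\|\,d(x_k,y).$$
This proves (i). Also $\frac\beta2s_k^2\le\underline f(x_k)-\underline f(x_{k+1})$, which proves (ii).

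Suppose that $x_k\to x^*$ and $v(x^*)\neq0$. By (1), the norms $\|v_k\|\le2\|v(x_k)\|$ are bounded and $\overline{f'}(x_k,v_k)$ stays below a negative constant. The gradients are uniformly continuous near $x^*$, so the test in Step 2 holds for all small $t$, uniformly in large $k$. Then $\underline f$ drops by a fixed amount at each late step, which is impossible. This proves (iii). ∎

## 3. Convergence under slow volume growth

### 3.1. Depth of a descent sequence

We first show that a long piece of a run leaves one of its points far outside the final level set. The dependence on the geometry must be explicit. We start in Euclidean space.

**Lemma 3.1:** For each integer $m\ge0$ there is $a_m>0$ such that, for each $\varepsilon\in(0,\frac14]$, some $c_m\in[\varepsilon^{a_m},\varepsilon]$ has the following property. Let $y_0,\dots,y_N,u_0,\dots,u_{N-1}\in\mathbb R^m$ and numbers $s_k,\gamma_k$ satisfy $|u_k|\le1$, $|y_{k+1}-y_k|\le s_k$ and $0\le\gamma_k\le s_k$. Put $\ell(i,j)=\sum_{i\le k<j}s_k$, and suppose that
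$$\langle u_k,y_j-y_k\rangle\ge\gamma_k-c_m\ell(k,j)\qquad(k<j).\tag{2}$$
Then
$$\sum_k\gamma_k\le5^m\varepsilon\,\ell(0,N)+\frac{\Delta}{c_m},\qquad\text{where }\ \Delta=\max_{i\le k<N}\big(\gamma_k+\langle u_k,y_k-y_i\rangle\big).$$

**Proof:** For $m=0$, take $c_0=\varepsilon$ and use (2) with $j=k+1$. For $m\ge1$, set
$$\eta=\varepsilon c_{m-1},\quad \mu=5^{m-1}\varepsilon,\quad \tau=\frac{\eta^2}{6m},\quad Q=\Big(\frac5\tau\Big)^m,\quad c=c_m=\frac{\eta^2}{8Q}.$$
Then $c$ is at least a fixed power of $\varepsilon$. For an interval $I$ of indices, let $\ell(I)$ and $\Gamma(I)$ be the sums of $s_k$ and $\gamma_k$ over $I$. Define $\Delta(I)$ like $\Delta$, with $i,k\in I$. Write $\ell=\ell(0,N)$.

Call $I$ *thin* if some unit vector $e$ satisfies $|\langle u_k,e\rangle|\le\eta$ for all $k\in I$. After projection onto $e^\perp$, condition (2) holds on $I$ with constant $c+\eta\le c_{m-1}$, and $\Delta(I)$ grows by at most $\eta\ell(I)$. By induction,
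$$\Gamma(I)\le2\mu\ell(I)+\Delta(I)/c_{m-1}.$$

Going from left to right, split the indices into shortest non-thin intervals, called *blocks*, and a thin, possibly empty, remainder. A block $B$ is a thin interval followed by one index $k$, and $\gamma_k\le\Delta(B)$. Hence $\Gamma(B)\le2\mu\ell(B)+2\Delta(B)/c_{m-1}$. Call $B$ *deep* if $\Delta(B)\ge\eta\ell(B)$. The other blocks satisfy $\Gamma(B)\le4\mu\ell(B)$, so
$$\sum_k\gamma_k\le4\mu\ell+\frac\Delta{c_{m-1}}+\sum_{B\text{ deep}}\ell(B).\tag{3}$$

Let $B=[p,q)$ be deep, with $L=\ell(B)$. Let $(i,k)$ attain $\Delta(B)$, and put $P=y_i$. For $j\ge q$ and $l\in B$, (2) gives
$$\langle u_k,y_j-P\rangle\ge\eta L-c\ell(p,j),\qquad\langle u_l,y_j-P\rangle\ge-L-c\ell(p,j).$$
Choose $u_{l_1},\dots,u_{l_m}$ with indices in $B$ and maximal absolute determinant. By Cramer's rule, every $u_l$ with $l\in B$ is a combination of them with coefficients in $[-1,1]$. Since $B$ is not thin, $\sum_\nu|\langle u_{l_\nu},y\rangle|\ge\eta|y|$ for all $y$. Their mean $\bar u$ therefore satisfies
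$$\langle\bar u,y_j-P\rangle\ge\tfrac\eta m|y_j-P|-2L-2c\ell(p,j).$$
For $w_B=(1-\frac\eta6)u_k+\frac\eta6\bar u$, we obtain
$$\langle w_B,y_j-P\rangle\ge\tfrac\eta2L+\tau|y_j-P|-2c\ell(p,j)\qquad(j\ge q).\tag{4}$$

Partition the unit ball into at most $Q$ sets of diameter at most $\tau$. Let $B_1<\dots<B_J$ be the deep blocks whose vectors $w_B$ lie in one of these sets. Denote their lengths by $L_t$ and their chosen points by $P_t$, and put $w=w_{B_J}$. Apply (4) to $B_t$ with $y_j=P_{t+1}$. The term containing $\tau$ pays for replacing $w_{B_t}$ by $w$. Each index occurs in at most two error terms, so summation gives
$$\tfrac\eta2\sum_{t<J}L_t\le\langle w,P_J-P_1\rangle+4c\ell .$$

The vector $w$ is a convex combination of the $u_l$ with $l\in B_J$. Hence $\langle w,P_J-P_1\rangle\le L_J+\Delta$. Since $L_J\le\Delta/\eta$, we get $\sum_{t\le J}L_t\le5\Delta/\eta^2+8c\ell/\eta$. Summing over the partition and using (3) yields
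$$\sum_k\gamma_k\le(4\mu+\eta)\ell+6Q\Delta/\eta^2\le5\mu\ell+\Delta/c.\qquad∎$$

**Proposition 3.1:** There is $a=a(n)\ge1$ with the following property. Suppose that the iterates $x_p,\dots,x_{q-1}$ lie in $B(x,\rho)$, and that $\operatorname{vol}B(x,3\rho)\le A\omega_n\rho^n$ with $A\ge1$. Then
$$\max_{p\le i<q}\operatorname{dist}(x_i,C_q)\ge\Big(\frac\sigma{2A}\Big)^a\sum_{k=p}^{q-1}s_k .$$

**Proof:** Let $\mathcal P$ be a maximal $\rho/4$-separated subset of $B(x,2\rho)$. By (G1), it has at most $N=8^nA$ points.

Fix $k\in[p,q)$. For a unit vector $e$ at $x_k$, choose $\xi\in\mathcal P$ within $\rho/4$ of $\exp_{x_k}(-\rho e)$. Then $\|\log_{x_k}\xi+\rho e\|\le\rho/4$, so the gradient of $d(\xi,\cdot)$ at $x_k$ has inner product at least $\frac12$ with $e$. Thus the convex hull of these gradients contains the ball of radius $\frac12$.

Let $\nu_k$ be the negative gradient of $\operatorname{dist}(\cdot,C_{k+1})$ at $x_k$. By Carathéodory's theorem, $\nu_k/2$ is a convex combination of $n+1$ of the above gradients, with points $\xi_0,\dots,\xi_n$ and weights $\alpha^k_0,\dots,\alpha^k_n$. Convexity and Lemma 2.1(i) give, for $y\in C_{k+1}$,
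$$\sum_l\alpha_l^k\big(d(\xi_l,y)-d(\xi_l,x_k)\big)\ge\tfrac12\langle\nu_k,\log_{x_k}y\rangle\ge\tfrac12\sigma s_k.\tag{5}$$

Let $\ell=\sum_{k=p}^{q-1}s_k$. Some tuple $(\xi_0,\dots,\xi_n)$ is used by steps of total length at least $\ell/N^{n+1}$. For this tuple, define the $1$-Lipschitz map
$$\Phi=(n+1)^{-1/2}\big(d(\xi_0,\cdot),\dots,d(\xi_n,\cdot)\big),$$
and put $y_k=\Phi(x_k)$. For steps using the tuple, let $u_k=\alpha^k$ and $\gamma_k=\sigma s_k/(2\sqrt{n+1})$. For the other steps, let $u_k=0$ and $\gamma_k=0$.

By (5), condition (2) holds without its error term. Moreover $\sum\gamma_k\ge\zeta\ell$, where $\zeta=\sigma/(2\sqrt{n+1}\,N^{n+1})$. Lemma 3.1 with $\varepsilon=\zeta/(2\cdot5^{n+1})$ gives $\Delta\ge c_{n+1}\zeta\ell/2$. This is at least $(\sigma/2A)^a\ell$ for a suitable $a(n)$. If $(i,k)$ attains $\Delta$ and $y\in C_q$, then (5) gives
$$d(x_i,y)\ge\langle u_k,\Phi(y)-y_i\rangle\ge\Delta.\qquad∎$$

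**Corollary 3.1:** A bounded run has finite length and converges to a weakly efficient point.

**Proof:** Take a ball containing the run. Since $x_q\in C_q$, the left side in Proposition 3.1 is at most the diameter of that ball. Now apply Lemma 2.1(iii). ∎

### 3.2. The volume needed for escape

It remains to decide when a minorized run can be unbounded. Put $R_j=2^j$.

**Lemma 3.2:** Consider an unbounded run minorized by $z$. For all large $j$ there are iterates $\xi_j,y_j$ with
$$R_j\le r(\xi_j)\le R_j+1,\qquad d(\xi_j,y_j)\le R_j/8,$$
and with the following property. Given $A\ge1$, put $\varepsilon=\frac1{40}(\sigma/2A)^a$, and call $j$ *admissible* if
$$\varepsilon R_j\ge r(z)\quad\text{and}\quad\operatorname{vol}B(\xi_j,3R_j/8)\le A\omega_n(R_j/8)^n .$$
Then no ray from $o$ meets two of the balls $B(y_j,\varepsilon R_j)$ with admissible indices.

**Proof:** Let $p_j$ be the first index with $r(x_{p_j})\ge R_j$, and put $\xi_j=x_{p_j}$. Since $s_k\to0$, we have $r(\xi_j)\le R_j+1$ for large $j$. Let $q_j$ be the first later index at which the run is outside $B(\xi_j,R_j/8)$. Then $q_j\le p_{j+1}$.

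Put $\phi_j=\operatorname{dist}(\cdot,C_{q_j})$, and let $y_j$ maximize $\phi_j$ among $x_{p_j},\dots,x_{q_j-1}$. For admissible $j$, Proposition 3.1 gives $\phi_j(y_j)\ge5\varepsilon R_j$. Also $\phi_j(o)\le r(z)\le\varepsilon R_j$, and $\phi_j(y_l)=0$ for $l>j$.

Suppose that a ray contains $w\in B(y_j,\varepsilon R_j)$ and $w'\in B(y_l,\varepsilon R_l)$ with $l>j$. Then $r(w)\le\frac54R_j<\frac34R_l\le r(w')$. Convexity along the ray gives
$$\phi_j(w)\le\phi_j(o)+\frac{r(w)}{r(w')}\,\varepsilon R_l\le3\varepsilon R_j.$$
Hence $\phi_j(y_j)\le4\varepsilon R_j$, a contradiction. ∎

**Theorem 3.1:** There is $b_n>0$, depending only on $n$, such that $M$ has the convergence property under either of the following assumptions.

(i) For some $\kappa\ge0$, $\mathrm{Ric}\ge-\kappa/r^2$ outside a compact set, and
$$\liminf_{R\to\infty}\frac{V(R)}{R^n\log R}=0 .$$

(ii) $V(R)\le R^n(\log R)^{b_n}$ for arbitrarily large values of $R$.

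**Proof:** By Corollary 3.1, it suffices to exclude an unbounded minorized run. Suppose there is one, and apply Lemma 3.2. Let $N(R)$ count the admissible $j$ with $2R_j\le R$. For each such $j$, dilate $B(y_j,\varepsilon R_j)$ from $o$ by the factor $R/(2R_j)$. The images are disjoint and lie in $B(o,R)$. By (G1),
$$V(R)\ge N(R)\,\omega_n(\varepsilon R/2)^n.\tag{6}$$

(i) For large $j$ we have $\mathrm{Ric}\ge-4\kappa/R_j^2$ on $B(\xi_j,3R_j/8)$. Bishop's volume comparison [18] gives $A=A(n,\kappa)$ for which all large $j$ are admissible. Then $N(R)\ge\log_2R-O(1)$, and (6) contradicts the assumption.

(ii) Take $b_n=1/(2+na)$, and let $R$ be one of the given radii. Choose $A=16^nV(R)/(\omega_nR^n)$. Since $B(\xi_j,3R_j/8)\subset B(o,2R_j)$, (G1) shows that the volume condition holds whenever $2R_j\le R$. Moreover $\varepsilon\ge c(\log R)^{-ab_n}$, with $c>0$ independent of $R$. So for large $R$, all $j$ with $\sqrt R\le R_j\le R/2$ are admissible. Now (6) gives
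$$(\log R)^{b_n}\ge c'(\log R)^{1-nab_n}=c'(\log R)^{2b_n},$$
which fails for large $R$. ∎

## 4. Escape to infinity

### 4.1. From curves to runs

**Definition 4.1:** We say that $M$ *admits escape with tolerance* $\delta$ if the following holds for every $\beta\in(0,1)$. There is a convex function $F$ that has a minimizer and a locally Lipschitz gradient, and there is a run for $f=[F,F+1]$ with all $t_k=1$ and $r(x_k)\to\infty$.

Such a run is minorized, so $M$ then lacks the convergence property.

**Definition 4.2:** An *$\varepsilon$-escape curve* is a regular $C^1$ curve $c:[T,\infty)\to M$ with $r(c(t))\to\infty$ and the following property. There is a point $z$ such that, for each $t$, some closed convex set $D_t\supset\{z\}\cup c([t,\infty))$ and some unit vector $\nu_t$ at $c(t)$ satisfy
$$\angle(\nu_t,c'(t))\le\varepsilon,\qquad\langle\nu_t,\log_{c(t)}y\rangle\ge0\quad(y\in D_t).$$

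**Proposition 4.1:** Let $\delta\in(0,1)$ and $0<7\varepsilon\le\arccos\sqrt\delta$. If $M$ has an $\varepsilon$-escape curve, then it admits escape with tolerance $\delta$.

**Proof:** Choose $\tau_j\uparrow\infty$ and put $p_j=c(\tau_j)$. Make the subdivision so fine that each geodesic segment $S_j=[p_{j-1},p_j]$ has length in $(0,1]$ and makes an angle at most $\varepsilon$ with $c'$ at both ends. Let $e_j$ be its unit tangent. The resulting polygon turns by at most $2\varepsilon$ at each vertex.

Put $d_j=\operatorname{dist}(\cdot,D_{\tau_j})$. For $x\in S_j$ and $y\in D_{\tau_j}$, (G1) gives
$$d(x,y)\ge\langle\nu_{\tau_j},\log_{p_j}y-\log_{p_j}x\rangle\ge d(x,p_j)\cos2\varepsilon .$$
Since $d_j$ is convex and $d_j(p_j)=0$, on $S_j\setminus\{p_j\}$ the vector $-\nabla d_j^2$ is nonzero and makes an angle at most $2\varepsilon$ with $e_j$.

Let $F=\sum_{i\ge1}\lambda_id_i^2$. We choose the $\lambda_i>0$ successively, so small that the series converges locally in $C^{1,1}$ and the following hold for every $j$.

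(a) On $S_j$, the vector $-\nabla F$ is nonzero and makes an angle less than $5\varepsilon$ with $e_j$.

(b) On a ball containing $S_j\cup S_{j+1}$, the gradient of $\sum_{i\ge j}\lambda_id_i^2$ is $(1-\beta)$-Lipschitz and has norm less than the length of $S_{j+1}$.

To see that (a) can be met, note that the terms with $i<j$ vanish, with their gradients, on the convex hull of $S_j\cup S_{j+1}$. Near $p_j$, the vector $-\nabla d_{j+1}^2$ is nonzero and makes an angle less than $5\varepsilon$ with $e_j$. On the rest of $S_j$, the $j$th term dominates if $\lambda_{j+1}/\lambda_j$ is small. So (a) holds for the sum of these two terms, and by compactness it survives sufficiently small later terms. Each $\lambda_i$ is subject to only finitely many upper bounds.

By (G2), $F$ is convex, and $F\ge0=F(z)$. Start at $p_0$. Given an iterate $x\in S_j\setminus\{p_j\}$, let $x'$ be the first later point of the polygon with $d(x,x')=\sqrt\delta\,\|\nabla F(x)\|$. The angle at $p_j$ is obtuse, so (b) gives $x'\in S_j\cup S_{j+1}$.

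Put $v=\log_xx'$. Triangles in $M$ have angle sum at most $\pi$, so $\angle(v,e_j)\le2\varepsilon$. By (a), $\langle\nabla F(x),v\rangle\le-\|v\|^2$. Hence $v$ is allowed in Step 1 of the algorithm. By (b),
$$F(x')\le F(x)+\langle\nabla F(x),v\rangle+\tfrac{1-\beta}2\|v\|^2\le F(x)+\beta\langle\nabla F(x),v\rangle,$$
so the unit step is accepted. On each segment the step lengths are bounded away from zero. The run therefore passes every vertex and tends to infinity. ∎

An escape curve in a complete totally geodesic submanifold of $M$ is also one in $M$.

**Example 4.1:** Consider a Hadamard surface $dr^2+G(r)^2d\vartheta^2$ with $\int_1^\infty dr/G<\infty$. Take the curve $d\vartheta/dr=1/(\varepsilon G)$, started so far out that its total change of angle is less than $\pi$. At each point, its future lies in a half-plane bounded by the geodesic through that point and the pole. So it is an $\varepsilon$-escape curve.

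Consequently, hyperbolic spaces admit escape with every tolerance $\delta<1$. So do the positive definite matrices of order at least two with the affine invariant metric, since they contain a totally geodesic hyperbolic plane.

### 4.2. Sharpness of the volume condition

**Theorem 4.1:** For every $n\ge2$ and $\delta\in(0,1)$, there is an $n$-dimensional Hadamard manifold that admits escape with tolerance $\delta$, has sectional curvatures $O(r^{-2})$, and satisfies $V(R)=O(R^n\log R)$.

**Proof:** On $S^{n-1}$, use the polar angle $\varphi\in[0,\pi]$ and $\omega\in S^{n-2}$. We equip $\mathbb R^n$ with a complete metric
$$dr^2+H(r,\varphi)^2d\varphi^2+G(r)^2w_r(\varphi)^2d\omega^2,$$
where the last term is absent if $n=2$. Let $L$ and $\Lambda$ be large, put $J=[\frac12,\frac32]$, and make the following smooth choices.

- The function $w$ is positive on $(0,\pi)$, equals $\sin\varphi$ near $0$ and $\pi$, is nondecreasing on $[0,\frac\pi2]$, and equals a constant $w_0$ on $J$.
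- $w_r=(1-\chi(r/L))\sin\varphi+\chi(r/L)w$, where $\chi$ increases from $0$ on $[0,1]$ to $1$ on $[2,\infty)$.
- The function $G$ is convex, equals $\sinh r$ for $r\le2L$, and is affine for $r\ge2L+1$.
- The function $k(r)$ is convex, vanishes for $r\le2L+1$, and has slope $1$ for large $r$.

Finally, take a cutoff $\chi_1\ge0$ supported in the interior of $J$ and equal to $1$ near $1$, and put
$$H=G+\Lambda\chi_1(\varphi)\,\Xi(k(r),\varphi-1),\qquad \Xi(k,x)=\frac{k^2}{1+\sqrt{1+k^2x^2}} .$$
For $k>0$ we have $\Xi_k=k(1+k^2x^2)^{-1/2}\le2\Xi/k$ and $\Xi_{kk}=(1+k^2x^2)^{-3/2}\le2\Xi/k^2$. Thus $H$ is increasing and convex in $r$, with $H_r/H=O(r^{-1})$ and $H_{rr}/H=O(r^{-2})$.

*Curvature.* For $r\le L$ the metric is hyperbolic. For $L\le r\le2L$ it is a slow interpolation of the kind used in [20]. There the spheres have intrinsic curvature $o(1)$ and shape operator $I+o(1)$, with covariant derivatives $o(1)$, as $L\to\infty$. So all sectional curvatures are $-1+o(1)$.

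For $r\ge2L$ and $\varphi\notin\operatorname{supp}\chi_1$, the metric is a warped product with a fixed compact fibre. Its sectional curvatures are convex combinations of $-G''/G$ and $(K_0-G'^2)/G^2$, where $K_0$ is a sectional curvature of the fibre. For $r\ge2L$ and $\varphi\in J$, the curvature operator is diagonal with entries among
$$-\frac{H_{rr}}H,\qquad-\frac{G''}G,\qquad-\frac{G'H_r}{GH},\qquad\frac{1-w_0^2G'^2}{w_0^2G^2}.$$
Since $G'\ge\cosh2L$ here, all these quantities are nonpositive for large $L$. They are also $O(r^{-2})$.

*Volume.* From $\Xi\le\min\{k^2,k/|x|\}$ we get $\int H\,d\varphi=O(r\log r)$. Hence $V(R)=O(R^n\log R)$.

*Escape.* For $0<\varphi_0<\frac\pi2$, the cone $\{\varphi\le\varphi_0\}$ is locally convex at $o$. The rest of its boundary has positive semidefinite second fundamental form, because $\partial_\varphi w_r\ge0$. So the cone is convex by (G3).

For large $r$, consider the curve $\varphi=1+1/k(r)$ with $\omega$ fixed. At each point, its future lies in the cone through that point. Along the curve,
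$$H\,|d\varphi/dr|\ge\Lambda/(1+\sqrt2).$$
Its tangent therefore makes an angle at most $3/\Lambda$ with the inner normal of the cone. Proposition 4.1 applies when $\Lambda$ is large. ∎

### 4.3. The role of the curvature condition

For $b>0$, let $G_b(r)=r\,(1+\log(1+r^2))^b$. This function is convex on $[0,\infty)$, because $G_b''$ has the sign of
$$(3+r^2)(1+\log(1+r^2))-2(1-b)r^2>0.$$
Let $X_b$ be the Hadamard surface $dr^2+G_b(r)^2d\vartheta^2$. The volume growth of $X_b\times\mathbb R^{n-2}$ is comparable to $R^n(\log R)^b$.

**Theorem 4.2:** Let $n\ge5$ and $b>1/\lfloor(n-1)/2\rfloor$. Then $X_b\times\mathbb R^{n-2}$ admits escape with every tolerance $\delta<1$.

**Proof:** Put $m=\lfloor(n-3)/2\rfloor$. It suffices to work in $X_b\times\mathbb R\times\mathbb C^m$. Choose
$$\frac1{m+1}<p<\min\Big\{b,\frac1m\Big\},\qquad p<q<\frac{b+p}2 .$$

Let $\eta(t)=m^{-1/2}(e^{i\alpha_1t},\dots,e^{i\alpha_mt})$ with $\alpha_1=1$. If $m\ge2$, take $(\alpha_2,\dots,\alpha_m)$ badly approximable [21]. This means that $\max_l\operatorname{dist}(k\alpha_l,\mathbb Z)\ge c_0k^{-1/(m-1)}$ for some $c_0>0$ and all integers $k\ge1$. Comparing $\tau>0$ with the nearest multiple of $2\pi$ then gives
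$$|\eta(t+\tau)-\eta(t)|\ge c_1\min\{\tau,\tau^{-1/(m-1)}\}.$$
If $m=1$, the lower bound $c_1\tau$ holds for $\tau\le1$.

Put $\zeta(t)=\int_t^\infty s^{-p(m+1)}ds$. For large $t_0$, we claim that
$$\zeta(t_0)-\zeta(t)+\tfrac12|\eta(t)-\eta(t_0)|^2\ge c_2t_0^{-2p}\qquad(t\ge t_0+t_0^{-p}).\tag{7}$$
Indeed, if $t-t_0\le t_0^{p(m-1)}$, the last term on the left suffices. Otherwise $\zeta(t_0)-\zeta(t)\ge t_0^{p(m-1)}(2t_0)^{-p(m+1)}$.

Define $c(t)=(\xi(t),y(t))$, where $\xi(t)\in X_b$ has radius $e^tt^{-2q}$ and angle $t^{1+p}/(1+p)$, and
$$y(t)=e^t\big(1,(1+\zeta(t))\eta(t)\big).$$
The component of $c'$ along the unit angular vector $e_\vartheta$ is comparable to $e^tt^{b+p-2q}$. The other components are $O(e^t)$. Hence $\angle(c',e_\vartheta)\to0$.

Fix a small $\varepsilon>0$ and a large $t_0$. Let $P\subset X_b$ be the half-plane that $\xi$ enters at time $t_0$, bounded by the geodesic through $\xi(t_0)$ and the pole. Define
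$$\ell(y_0,y')=\langle\eta(t_0),y'\rangle-(1+\zeta(t_0))y_0,\qquad\Psi(\xi,y)=\operatorname{dist}(\xi,P)+\varepsilon\ell(y),$$
using the real inner product. The function $\Psi$ is convex and vanishes at the origin and at $c(t_0)$.

For $t\ge t_0$, the number $-e^{-t}\ell(y(t))$ is at least the left side of (7), which is nonnegative. If $t\le t_0+t_0^{-p}$, then $\xi(t)\in P$, so $\Psi(c(t))\le0$. For later $t$, (7) gives
$$e^{-t}\Psi(c(t))\le t_0^{-2q}-\varepsilon c_2t_0^{-2p}\le0 .$$

Take $D_{t_0}=\{\Psi\le0\}$. The vector $(-e_\vartheta,\varepsilon\nabla\ell)$ is a subgradient of $\Psi$ at $c(t_0)$, and $\|\nabla\ell\|\le3$. Its normalized negative serves as $\nu_{t_0}$. So a tail of $c$ is a $4\varepsilon$-escape curve, and Proposition 4.1 applies. ∎

## 5. Rotationally symmetric manifolds

Let $M$ have the metric $dr^2+G(r)^2d\theta^2$, with $\theta\in S^{n-1}$ and pole $o$. Then $G$ is convex, $g(r)=G(r)/r$ is nondecreasing, and $G'\ge g\ge1$.

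**Proposition 5.1:** If $\int_1^\infty r^{n-2}G^{1-n}dr=\infty$, then $M$ has the convergence property.

**Proof:** Suppose that a minorized run is unbounded, and use Lemma 3.2. Call $j$ *good* if $g(2R_j)\le2g(R_j/2)$. The ball $B(\xi_j,3R_j/8)$ lies in the shell $R_j/2\le r\le2R_j$ and has angular radius at most $1/g(R_j/2)$. For good $j$, its volume is therefore at most $C(n)R_j^n$. Thus all large good $j$ are admissible for one value of $A$.

The directions meeting $B(y_j,\varepsilon R_j)$ include a spherical cap of radius $\varepsilon/(2g(2R_j))$. For admissible $j$ these caps are disjoint, so $\sum g(2R_j)^{1-n}$ converges over the good indices. It also converges over the other indices, because along those of a given parity $g(2R_j)$ at least doubles each time. Hence $\int_1^\infty g^{1-n}dr/r<\infty$, a contradiction. Corollary 3.1 completes the proof. ∎

**Proposition 5.2:** If $n\ge3$ and $\int_1^\infty rG^{-2}dr<\infty$, then $M$ admits escape with every tolerance $\delta<1$.

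**Proof:** By passing to a totally geodesic submanifold, we may assume $n=3$. We shall use sets of the form $\{q(r)\le\psi(\theta)\}$ with $q'>0$. For a vector $X=X_r\partial_r+Y$ tangent to the boundary, we have $d\psi(Y)=q'X_r$ and
$$\operatorname{Hess}(q-\psi)(X,X)=\Big(q''+\frac{2q'G'}G\Big)X_r^2+q'GG'|Y|^2-\operatorname{Hess}\psi(Y,Y).\tag{8}$$
On the right, the norm and the Hessian are those of the unit sphere. The set is locally convex where this form is nonnegative.

*Step 1: a spiral.* Fix $\Lambda\ge1$, and put $K=32\Lambda$ and
$$\gamma(t)=\min_{0\le s\le t}\{g(e^{s-\Lambda^2})+t-s\}.$$
This function is nondecreasing and $1$-Lipschitz. It satisfies $\gamma(t)\le g(e^{t-\Lambda^2})$, and $\gamma'=1$ wherever the inequality is strict. Therefore
$$\int_0^\infty\gamma^{-2}dt\le\int_0^\infty g(e^{t-\Lambda^2})^{-2}dt+\frac1{\gamma(0)}<\infty,$$
and $\gamma\to\infty$. Let $\theta(t)\in S^2\subset\mathbb R^3$ have longitude and colatitude
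$$\lambda(t)=K\int_0^t\gamma^{-1},\qquad\zeta(t)=\frac\pi4+2K^2\int_t^\infty\gamma^{-2}.$$
Put $c(t)=(e^t,\theta(t))$. For large $t$ we have $|\theta'|\ge K/(2\gamma)$, and $\zeta'=o(\lambda')$.

Fix a large $t_0$, and write $r_0=e^{t_0}$, $\theta_0=\theta(t_0)$, $\gamma_0=\gamma(t_0)$ and $\mu=K/(2\gamma_0)\le1$. We obtain $D_{t_0}$ by removing two open regions from $M$.

*Step 2: an unbounded region.* Let $N$ be the unit vector at $\theta_0$ in the direction of increasing colatitude. On the sphere, define
$$\rho=\frac{|\theta-\theta_0|}\mu,\qquad S=1+\frac{\langle N,\theta\rangle}\mu,\qquad E=2\sqrt{1+\rho^2}.$$
Where $S>0$, put $\psi=t_0+E-2\log S$. Let $U=\{S>0,\ \log r>\psi\}$. Its boundary is the smooth graph $\log r=\psi$. Since $S\le1+\rho$, we have $\psi\ge t_0$.

On the sphere, $|dE|\le2/\mu$, $\operatorname{Hess}E(Y,Y)\le2|Y|^2/\mu^2$, and $\operatorname{Hess}S(Y,Y)=(1-S)|Y|^2$. With $u=dS(Y)/S$, this gives
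$$d\psi(Y)^2-\operatorname{Hess}\psi(Y,Y)\ge(dE(Y)-2u)^2-2u^2-\Big(\frac2{\mu^2}+2\Big)|Y|^2\ge-\frac8{\mu^2}|Y|^2 .$$
For $q=\log r$, the first two terms in (8) add up to at least $d\psi(Y)^2+g^2|Y|^2$. On $\partial U$ we have $g\ge\gamma_0\ge16/\mu$. So $M\setminus U$ is locally convex.

Next we check that $c(t)\notin U$ for $t\ge t_0$. We have
$$\langle N,\theta(t)\rangle\le-\sin(\zeta(t_0)-\zeta(t)),\tag{9}$$
so $S\le1$ along the curve. Define $t_1$ by $\lambda(t_1)=\lambda(t_0)+1$. It exists because $\gamma$ grows at most linearly. Since $(\log\gamma)'\le\lambda'/K$, we have $\gamma\le2\gamma_0$ on $[t_0,t_1]$. On this interval,
$$t-t_0\le\frac{\lambda(t)-\lambda(t_0)}\mu\le2\rho(\theta(t))\le E(\theta(t)),$$
so $c(t)\notin U$. For $t\ge t_1$, we have $\zeta(t_0)-\zeta(t)\ge K/\gamma_0=2\mu$. Then (9) gives $S(\theta(t))\le0$, and again $c(t)\notin U$.

*Step 3: a region behind the current point.* Define $r_1$ by $G(r_1)=e^{-\Lambda^2}G(r_0)$. Then $r_1\ge e^{-\Lambda^2}r_0$, so $G'\ge g\ge\gamma_0$ on $[r_1,\infty)$. On this interval, put
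$$s(r)=\log\frac{G(r)}{G(r_1)},\qquad\alpha(r)=\int_{r_1}^r\frac{du}{G(u)\sqrt{s(u)}} .$$
Changing the variable to $s$ gives $2\sqrt s/G'(r)\le\alpha(r)\le2\sqrt s/\gamma_0$. For $t\ge t_0$ we also have $\frac d{dt}\alpha(e^t)\le1/(\Lambda\gamma_0)$. Hence, with $r_2=e^4r_0$,
$$\alpha(r_0)+\alpha(r_2)\le8\Lambda/\gamma_0=\mu/2.\tag{10}$$

Let $\theta_*$ lie at distance $\alpha(r_0)$ behind $\theta_0$ on the great circle tangent to $\theta'(t_0)$. Let $\varphi$ be the spherical distance from $\theta_*$, and put $U'=\{r>r_1,\ \varphi<\alpha(r)\}$. Then $c(t_0)\in\partial U'$.

Let $Y_\perp$ be the part of $Y$ orthogonal to $\nabla\varphi$. For $q=\alpha$ and $\psi=\varphi$, the form (8) is
$$\frac{G'}{G^2}\Big(s^{-1/2}+\tfrac12s^{-3/2}\Big)X_r^2+\Big(\frac{G'}{\sqrt s}-\cot\alpha\Big)|Y_\perp|^2 .$$
It is nonnegative because $G'/\sqrt s\ge2/\alpha$. The boundary is also smooth at $(r_1,\theta_*)$, since $\alpha^2$ is smooth with positive derivative at $r_1$. Thus $M\setminus U'$ is locally convex in $\{r<r_2\}$.

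Let $e$ be the unit vector at $\theta_*$ pointing towards $\theta_0$. Then $\varphi\ge\arcsin\langle e,\theta\rangle$, with equality at $\theta_0$. On $[t_0,t_0+4]$, the unit tangent of $\theta(t)$ differs from $e$ by $o(1)$ as $t_0\to\infty$. So on this interval,
$$\frac d{dt}\arcsin\langle e,\theta(t)\rangle\ge\frac{|\theta'|}2\ge\frac K{8\gamma_0}\ge\frac d{dt}\alpha(e^t).$$
Therefore $c(t)\notin U'$ for $t_0\le t\le t_0+4$.

*Step 4: gluing.* By (10), a point of $\overline{U'}$ with $r=r_2$ has $\rho\le\frac12$ and $S\ge\frac12$. There $\psi\le t_0+\sqrt5+2\log2<\log r_2$, so the point lies in $U$. It follows that
$$D_{t_0}=M\setminus\big(U\cup(U'\cap\{r<r_2\})\big)$$
is closed, locally convex and star-shaped about $o$. By (G3) it is convex. By Steps 2 and 3 it contains $c([t_0,\infty))$.

Since $\psi(\theta_0)=t_0+2$, the boundary of $D_{t_0}$ near $c(t_0)$ is $\partial U'$. Let $e_\theta$ be the unit vector of $M$ along $\theta'(t_0)$. The inner normal at $c(t_0)$ is proportional to $e_\theta-\Lambda^{-1}\partial_r$. The velocity is proportional to $g(r_0)|\theta'|e_\theta+\partial_r$, and $g(r_0)|\theta'|\ge K/2$. So the angle between them is at most $2/\Lambda$.

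A tail of $c$ is thus a $(2/\Lambda)$-escape curve. Since $\Lambda$ is arbitrary, Proposition 4.1 applies. ∎

**Theorem 5.1:** Let $M$ be a rotationally symmetric Hadamard manifold of dimension $n\in\{2,3\}$. The following are equivalent.

(i) $M$ has the convergence property.

(ii) For some $\delta,\beta\in(0,1)$, every minorized run of every objective is bounded.

(iii) $\int_1^\infty r^{n-2}G(r)^{1-n}dr=\infty$.

(iv) Every bounded harmonic function on $M$ is constant.

**Proof:** Clearly (i) implies (ii). By Example 4.1 and Propositions 4.1 and 5.2, (ii) implies (iii). By Proposition 5.1, (iii) implies (i). March [11] proved that $M$ carries a nonconstant bounded harmonic function if and only if
$$\int_1^\infty G(r)^{n-3}\int_r^\infty G(s)^{1-n}\,ds\,dr<\infty .$$
This integral equals $\frac12(\int_1^\infty G^{-1})^2$ for $n=2$, and $\int_1^\infty(s-1)G(s)^{-2}ds$ for $n=3$. Hence (iii) and (iv) are equivalent. ∎

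**Example 5.1:** For $G=G_b$, the radial curvature is asymptotic to $-b/(r^2\log r)$. The convergence property holds exactly for $b\le1$ in dimension two, and exactly for $b\le\frac12$ in dimension three. At these two endpoints, $V(R)$ is comparable to $R^n\log R$. Together with Theorem 4.1, this shows that both behaviours occur at the critical volume growth.

## 6. Conclusions

We have studied the full convergence of inexact steepest descent for interval valued objectives with convex $C^1$ endpoints. A minorized run can fail to converge only by being unbounded, and this requires a definite amount of volume. When $\mathrm{Ric}\ge-\kappa/r^2$ at infinity, the least volume growth that permits failure is of order $R^n\log R$ in every dimension. For rotationally symmetric manifolds of dimension two and three, we have a necessary and sufficient condition. All the results include real valued objectives as the case of constant width.

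The following questions remain open.

- What is the best exponent $b_n$ without a curvature bound? We have shown that it is positive, and at most $1/\lfloor(n-1)/2\rfloor$ for $n\ge5$.
- What is the exact criterion for rotationally symmetric manifolds of dimension at least four? Propositions 5.1 and 5.2 leave a gap there.
- Does a nonconstant bounded harmonic function force escape on a Hadamard manifold without rotational symmetry?
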